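\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,latexsym}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\title{Sharp Bounds in the Instrumental Variable Model\\ with Many Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note concerns the Instrumental Variable (IV) model for a binary treatment $X$ and a binary response $Y$ when the instrument has $L$ weak components, as in Mendelian randomization, and the sample size $N$ is smaller than $L$. The bounds of \citet{rr14,rr24} hold for an instrument with any number $K$ of states, but here $K\geq 2^L$ and almost none of the states is observed. We determine exactly how much of those bounds can be learned from the data.

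The answer is a decreasing sequence of convex sets, given by explicit inequalities, with a step each time $N$ passes one of $L^{1/2},L^{2/3},L^{3/4},\ldots$. We construct confidence regions that are valid over the whole nonparametric IV model. When the instrument acts through polygenic scores they converge to these sets, and no valid region does better. The first step gives closed-form bounds in terms of heritabilities. In the limit one typically recovers the bounds that would apply if the true scores were observed. This happens with $N=o(L)$, although every estimated score is then asymptotically uncorrelated with the true one.

\section{Instrumental Variable Models with Many Weak Instruments}

Write $O=(X,Y)$, and call its four values $o=(x,y)$ {\it cells}. Let $\pi(y,\tilde y)=P(Y(x_0)\!=\!y,Y(x_1)\!=\!\tilde y)$. Together with the exclusion restriction $Y(x,z)=Y(x)$, \citet{rr24} study the following assumptions:
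\begin{itemize}\itemsep2pt
\item[(i)] $Z$ is jointly independent of $Y(x_0)$, $Y(x_1)$ and all the $X(z)$;
\item[(ii)] $Z\ind Y(x_0),Y(x_1)$;
\item[(iii)] $Z\ind X(z),Y(x)$ for each $z$ and $x$;
\item[(iv)] for some $U$ with $U\ind Z$, we have $Y(x)\ind X,Z\mid U$ for each $x$.
\end{itemize}
Their Theorem 1 states that, whichever of these is adopted, $\pi$ is compatible with an observed law $P$ if and only if $P(X,Y\mid Z\!=\!z)\in\cC(\pi)$ for every $z$. Here $\cC(\pi)$ is the set of distributions $p=(p_{xy})$ such that, for all $i,y,\tilde y\in\{0,1\}$,
\begin{equation}\label{eq:rr}
p_{iy}\leq P(Y(x_i)\!=\!y),\qquad \pi(y,\tilde y)\leq p_{0y}+p_{1\tilde y}.
\end{equation}
Everything below therefore holds under any of (i)--(iv).

The case $K=1$ of that theorem says that $\cC(\pi)$ consists of the distributions $p(s)$ obtained by treating a mass $s(y,\tilde y)\in[0,\pi(y,\tilde y)]$ of each response type:
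\[
p_{1\tilde y}(s)=\sum_y s(y,\tilde y),\qquad p_{0y}(s)=\sum_{\tilde y}\{\pi(y,\tilde y)-s(y,\tilde y)\}.
\]
Hence, for $f=(f_{xy})\in\R^4$,
\begin{equation}\label{eq:support}
\max_{p\in\cC(\pi)}\ip{f}{p}=\sigma_\pi(f)\equiv\sum_{y,\tilde y}\pi(y,\tilde y)\max\{f_{0y},f_{1\tilde y}\}.
\end{equation}

We take $Z=(Z_1,\ldots,Z_L)$ to have a known law. Its components are independent and finite-valued, with mean $0$ and variance $1$, and are bounded by a constant $B$ that does not depend on $L$. Standardized genotypes at unlinked common variants are an example. We observe $N$ independent units $(Z^i,O^i)$, and let $L\to\infty$ with $N$ depending on $L$.

A confidence region $R$ for $\pi$ is {\it honest} at level $\alpha$ if
\[
\liminf_{L\to\infty}\;\inf_{(\pi,P)}\;P^N(\pi\in R)\geq 1-\alpha,
\]
where the infimum is over {\it all} compatible pairs. Thus honesty presumes no monotonicity, homogeneity, additivity or smoothness. An honest interval for $ACE(X\!\rightarrow\! Y)=\pi(0,1)-\pi(1,0)$ is a special case, obtained by taking its preimage as the region.

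We measure the size of an honest region under {\it polygenic} laws:
\begin{equation}\label{eq:poly}
P(O\!=\!o\mid Z\!=\!z)=q_o(A^\top z).
\end{equation}
Here $A$ is an $L\times m$ matrix of independent $N(0,1/L)$ effects, drawn once and not revealed, as in the usual random-effects model of quantitative genetics. The number $m$ of scores is fixed. A {\it link} is a measurable map from $\R^m$ to distributions on the cells. The link $q$ is arbitrary, except that it takes values in $\cC(\pi^\circ)$ for some $\pi^\circ$, so that the IV model holds. In particular, the scores may interact in any way with one another and with the confounders. We write $Q_q$ for the joint law of $A$ and the units.

Throughout, $G\sim N(0,I_m)$, $|\cdot|$ is the Euclidean norm of a vector or array, and $\|\cdot\|_p$ is the $L^p$ norm. The constants $C$ do not depend on $L$ or $N$. We often use the inequalities of Hoeffding and Bessel in the form
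\begin{equation}\label{eq:basic}
\|\ip{v}{Z}\|_p\leq C_p|v|,\qquad |E[ZF]|\leq\|F\|_2 .
\end{equation}

\section{Characterization of the Attainable Regions}

We define spaces $\cP_d$ of polynomials on $\R^m$, and subspaces $V_d\subseteq\R^m$, by a joint recursion. Let $\cP_0$ be the constants, and for $d\geq1$ put
\begin{align*}
V_d&=\operatorname{span}\{E[G\,q_o(G)f(G)]:\ o\text{ a cell},\ f\in\cP_{d-1}\},\\
\cP_d&=\operatorname{span}\{\ip{v_1}{g}\cdots\ip{v_j}{g}:\ j\geq0,\ v_r\in V_{n_r},\ n_1+\cdots+n_j\leq d\}.
\end{align*}
Both sequences increase. In the typical case $V_1=\R^m$, and $\cP_d$ is simply the space of polynomials of degree at most $d$. This is so, for example, when there is one score and it is correlated with $X$.

Let $\Theta_k$ be the set of $\pi$ such that, for all $f_{00},f_{01},f_{10},f_{11}\in\cP_k$,
\begin{equation}\label{eq:theta}
\sum_{x,y}E\big[f_{xy}(G)\,q_{xy}(G)\big]\;\leq\;\sum_{y,\tilde y}\pi(y,\tilde y)\,E\max\{f_{0y}(G),f_{1\tilde y}(G)\}.
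\end{equation}
These sets are compact and convex, contain $\pi^\circ$, and decrease with $k$. By (\ref{eq:support}), $\Theta_0$ is the set obtained by ignoring the instrument.

\begin{theorem}\label{thm:one}
Fix $k\geq0$, and suppose that $N/L^{(k+1)/(k+2)}\to0$.
\begin{itemize}
\item[\rm(a)] If $R$ is honest at level $\alpha$, then $\liminf Q_q(\pi\in R)\geq1-\alpha$ for every $\pi\in\Theta_k$.
\item[\rm(b)] Suppose also that $N/L^{k/(k+1)}\to\infty$. There is a region $R_k$, which does not depend on $m$, $q$ or $A$, that is honest at every level $\alpha>0$ and whose Hausdorff distance from $\Theta_k$ tends to zero in $Q_q$-probability.
\end{itemize}
\end{theorem}

So for $L^{k/(k+1)}\ll N\ll L^{(k+1)/(k+2)}$, the best honest bounds on the ACE, or on any other continuous function of $\pi$, are its extreme values over $\Theta_k$.

The proof uses four Lemmas, for which we need some notation. The law of $A$ is invariant under rotations of $\R^m$, so we may assume that each $V_d$ is spanned by coordinate vectors. The {\it weight} $d_a$ of coordinate $a$ is the least $d$ such that $V_d$ contains the $a$th coordinate vector; it is $\infty$ if there is no such $d$.\footnote{If $Y$ is an independent coin flip and $P(X\!=\!1\mid g)=\Phi(g_1e^{g_2})$, the weights are $1$ and $2$. With $\Phi(g_1g_2)$, both are infinite. Similar chains of subspaces arise in the study of algorithms for multi-index models; see \citet{abbe} and \citet{troiani}.} A coordinate is {\it light} if $d_a\leq(k+1)/2$.

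A monomial, or a product of Hermite polynomials, with degrees $(n_a)$ has weight $\sum_an_ad_a$. Those of weight at most $d$ span $\cP_d$. On $(\R^m)^r$ we add the weights from the $r$ arguments. A function is {\it tame} if it is measurable and bounded in absolute value by a polynomial. It has {\it order at least $w$} if it is orthogonal, under the standard normal law, to all Hermite products of weight less than $w$. The definition of $V_d$ gives
\begin{equation}\label{eq:star}
g\mapsto g_a\,q_o(g)\quad\text{has order at least }d_a-1,\quad\text{for all }a\text{ and }o.
\end{equation}

\begin{lemma}\label{lem:match}
Suppose that {\rm(\ref{eq:theta})} holds for all $f\in\cP_k^4$ that involve only light coordinates. Then there is a measurable function $s(g)$ of the light coordinates, with $0\leq s(g)\leq\pi$, such that the link $q'(g)=p(s(g))$ obeys {\rm(\ref{eq:star})} and each $q'_o-q_o$ is orthogonal to $\cP_k$. In particular $\pi\in\Theta_k$.
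\end{lemma}

\noindent{\it Proof:} The functions $s$ of the light coordinates with $0\leq s\leq\pi$ form a convex, weakly compact subset of $L^2$. Hence the linear functionals $f\mapsto E\ip{f(G)}{p(s(G))}$, on the finite-dimensional space of $f$ under consideration, form a compact convex set. Its support function is $E\sigma_\pi(f(G))$, attained by treating type $(y,\tilde y)$ exactly when $f_{1\tilde y}>f_{0y}$. By hypothesis no hyperplane separates this set from $f\mapsto E\ip{f(G)}{q(G)}$. So for some $s$, each $q'_o-q_o$ is orthogonal to the members of $\cP_k$ that involve only light coordinates.

Let $f$ be a monomial of weight less than $d_a-1$; it does not involve $g_a$. If $a$ is light, then $g_af$ lies in $\cP_k$ and involves only light coordinates, so $E[G_afq'_o]=E[G_afq_o]=0$. If $a$ is not light, then $E[G_afq'_o]=0$ by independence. Thus $q'$ obeys (\ref{eq:star}).

Every remaining monomial in $\cP_k$ has the form $g_af$, where $a$ is not light and $f$ has weight at most $k-d_a<d_a-1$. By (\ref{eq:star}) it is orthogonal to both $q_o$ and $q'_o$. Finally, (\ref{eq:theta}) now holds for all $f\in\cP_k^4$, because $q'$ takes values in $\cC(\pi)$.\hfill$\Box$

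\bigskip

The next Lemma shows that, to compare two links over a whole sample, it suffices to study a single unit. Given links $q$ and $q'$ and $0<t<1$, put $q^t=(1-t)q+tq'$ and work under $Q_{q^t}$. Let $G^i=A^\top Z^i$ and
\[
\ell_i=\frac{q'_{O^i}(G^i)-q_{O^i}(G^i)}{q^t_{O^i}(G^i)},\qquad
e_n=\big\|E[\ell_1\mid\text{units }1,\ldots,n]\big\|_2^2 .
\]
Note that $|\ell_i|\leq1/\min\{t,1-t\}$. Let $I_n(t)$ be the Fisher information for $t$ in $n$ units, with $A$ integrated out.

\begin{lemma}\label{lem:fisher}
$I_N(t)\leq 6N e_{2N}$.
\end{lemma}

\noindent{\it Proof:} The score for $n\geq2$ units is $\sum_i\psi_i$, where $\psi_i=E[\ell_i\mid\text{units }1,\ldots,n]$. Hence $I_n=ne_n+n(n-1)E[\psi_1\psi_2]$. Define $\psi_1^-$ like $\psi_1$ but without unit $2$, and $\psi_2^-$ like $\psi_2$ but without unit $1$.\footnote{Leaving out two observations to control a covariance is familiar from the analysis of cross-validation; see \citet{devroye}.}

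Given $A$ and the other units, $\ell_2$ has mean zero. So $E[\psi_1^-\psi_2]=E[\psi_1^-\ell_2]=0$, and likewise $E[\psi_1\psi_2^-]=0$. Given $A$ and units $3,\ldots,n$, the variables $\psi_1^-$ and $\psi_2^-$ are independent and identically distributed, so $E[\psi_1^-\psi_2^-]\geq0$. Therefore
\begin{align*}
E[\psi_1\psi_2]&=E[(\psi_1-\psi_1^-)(\psi_2-\psi_2^-)]-E[\psi_1^-\psi_2^-]\\
&\leq\|\psi_1-\psi_1^-\|_2^2\;=\;e_n-e_{n-1}.
\end{align*}
The inequality is Cauchy--Schwarz; the last equality holds because $\psi_1^-$ is a conditional expectation of $\psi_1$. Since $e_n$ increases, some $n$ with $N<n\leq2N$ has $e_n-e_{n-1}\leq e_{2N}/N$. For that $n$ we get $I_N\leq I_n\leq2Ne_{2N}+4Ne_{2N}$.\hfill$\Box$

\bigskip

The third Lemma limits how well a function of the scores of new units can be predicted. Put $\delta=(N/L+L^{-1/2})^{1/2}$.

\begin{lemma}\label{lem:predict}
Suppose that $N\leq L^{1-c}$ for some $c>0$. Let $\tilde q$ be a link that obeys {\rm(\ref{eq:star})} and has $E\tilde q(G)=Eq(G)$. Under $Q_{\tilde q}$, consider units $1,\ldots,r$ and a sample $\cD$ of $n\leq2N$ other units. Let $E'$ denote expectation given $\cD$ and $Z^1,\ldots,Z^r$, and write $\mathbf G=(G^1,\ldots,G^r)$, $\mathbf O=(O^1,\ldots,O^r)$.
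\begin{itemize}
\item[\rm(a)] If $\|F(\mathbf G,\mathbf O)\|_4\leq L$, then
\[
\big\|E'[F(\mathbf G,\mathbf O)\mid\mathbf O]\big\|_2\leq C\sum_{\mathbf o}\Big\|E'\Big[F(\mathbf G,\mathbf o)\prod_i\tilde q_{o_i}(G^i)\Big]\Big\|_2+CL^{-1/2}.
\]
\item[\rm(b)] If $H$ is tame and has order at least $w$, for an integer $w\geq0$, then
\[
\|E'H(\mathbf G)\|_2\leq C(\delta^w+L^{-1/2}).
\]
\end{itemize}
The constants are uniform in $n$ and $\tilde q$, and depend on $H$ only through the polynomial that bounds it.
\end{lemma}

This is proved in Appendix \ref{app:one}. The last Lemma collects two normal approximations, which are proved in Appendix \ref{app:two}.

\begin{lemma}\label{lem:normal}
{\rm(a)} Let $W=(\ip{v_j}{Z})_{j\leq d}$, where $|v_j|\leq C_0$ and no entry of any $v_j$ exceeds $b$ in absolute value. Let $W^*$ be centred normal with the same covariance. If $|F(w)-F(w')|\leq C_0(1+|w|+|w'|)^k|w-w'|$, then $|EF(W)-EF(W^*)|\leq Cb^{1/3}$.

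{\rm(b)} If $H$ is tame on $\R^m$ then, in probability over $A$,
\[
E_ZH(A^\top Z)\to EH(G),\qquad\big|E_Z[ZH(A^\top Z)]-A\,E[GH(G)]\big|\to0 .
\]
\end{lemma}

\bigskip

\noindent{\it Proof:} (Theorem \ref{thm:one})\par
\noindent Step (1) gives part (a). Steps (2) and (3) give part (b).

\subsection*{(1) Proof that no point of $\Theta_k$ can be excluded}

Let $\pi\in\Theta_k$, and take $q'$ from Lemma \ref{lem:match}. Every $q^t$ satisfies the conditions of Lemma \ref{lem:predict}, and each $q'_o-q_o$ has order at least $k+1$. For $1/L\leq t\leq1-1/L$ we have $|\ell_1|\leq L$. The two parts of Lemma \ref{lem:predict}, with $r=1$, then give
\[
e_{2N}^{1/2}\leq C\sum_o\big\|E'[(q'_o-q_o)(G^1)]\big\|_2+CL^{-1/2}\leq C(\delta^{k+1}+L^{-1/2}).
\]
Moving $t$ by $1/L$ changes the law of the sample by at most $N/L$ in total variation. So by Lemma \ref{lem:fisher}, the total variation distance between the laws of the sample under $Q_q$ and $Q_{q'}$ is at most
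\[
\frac{2N}{L}+\frac12\int_{1/L}^{1-1/L}I_N(t)^{1/2}\,dt\;\leq\;\frac{2N}{L}+C\Big(N\delta^{2k+2}+\frac NL\Big)^{1/2}.
\]
This tends to zero, because $N^{k+2}/L^{k+1}\to0$ and hence also $N/L^{(k+1)/2}\to0$.

For every value of $A$, the law (\ref{eq:poly}) with link $q'$ is compatible with $\pi$, since $q'$ takes values in $\cC(\pi)$. Honesty gives $\liminf Q_{q'}(\pi\in R)\geq1-\alpha$, and the same then holds under $Q_q$.\hfill$\Box$

\subsection*{(2) Construction of $R_k$ and proof that it is honest}

In this step $P$ is any observed law. Consider rooted trees whose vertices are labelled by cells. If the root of $T$ has label $o$, and its children are the roots of $T_1,\ldots,T_j$ (with $j\geq0$), define recursively
\begin{equation}\label{eq:tree}
M_T=E\Big[1\{O\!=\!o\}\prod_r\ip{v_{T_r}}{Z}\Big],\qquad
v_T=E\Big[Z\,1\{O\!=\!o\}\prod_r\ip{v_{T_r}}{Z}\Big].
\end{equation}
By (\ref{eq:basic}), $|M_T|$ and $|v_T|$ are bounded uniformly in $L$ and $P$.

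Let $\mathcal S$ be the set of trees with at most $(k+1)/2$ vertices. Let $W=(\ip{v_T}{Z})_{T\in\mathcal S}$, with covariance matrix $\Gamma$. Let $b$ be the largest absolute entry of the vectors $v_T$, $T\in\mathcal S$; for $k=0$ put $b=0$. Let $\mathcal T$ be the set of trees with at most $k+1$ vertices for which $T_1,\ldots,T_j\in\mathcal S$, and put $M=(M_T)_{T\in\mathcal T}$. For $c\in\R^{\mathcal T}$ let $f^c_o(w)=\sum c_T\prod_rw_{T_r}$, summed over the $T\in\mathcal T$ with root label $o$. Define
\[
\rho(\pi;M,\Gamma)=\max_{|c|\leq1}\Big\{\ip{c}{M}-E\,\sigma_\pi\big(f^c(\Gamma_+^{1/2}\xi)\big)\Big\}\;\geq\;0,
\]
where $\xi$ is standard normal and $\Gamma_+$ is the positive part of $\Gamma$.

If $\pi$ is compatible with $P$, then conditioning on $Z$ and using (\ref{eq:support}) gives $\ip{c}{M}=Ef^c_O(W)\leq E\sigma_\pi(f^c(W))$. By Lemma \ref{lem:normal}(a), there is a constant $C_1$, depending only on $k$ and $B$, such that
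\begin{equation}\label{eq:valid}
\rho(\pi;M,\Gamma)\leq C_1b^{1/3}\qquad\text{for every compatible pair }(\pi,P).
\end{equation}

It remains to estimate $M$, $\Gamma$ and $b$. Assign an independent unit to each vertex of a tree with $\tau$ vertices, and consider the kernel
\[
\kappa=\prod_{\text{vertices }i}\chi_i\;\prod_{\text{edges }\{i,i'\}}\ip{Z^i}{Z^{i'}},
\]
where $\chi_i$ is a function of unit $i$ bounded by $B$. We claim that the average of $\kappa$ over all assignments of distinct sample units to the vertices has
\begin{equation}\label{eq:var}
\text{variance at most }\;CL^{\tau-1}/N^{\tau}.
\end{equation}
By the variance formula of \citet{hoeffding}, the variance is at most $C\sum_SN^{-|S|}E\kappa_S^2$. Here $S$ ranges over non-empty sets of vertices, and $\kappa_S$ is the expectation of $\kappa$ given the units in $S$. Root the tree at a vertex of $S$. Working from the leaves, attach to each other vertex $i$ the vector
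\[
x_i=Z^i\chi_i\prod_{i'\text{ a child of }i}\ip{Z^i}{x_{i'}},
\]
integrated over unit $i$ if $i\notin S$. The vectors attached to the children are independent of each other and of unit $i$. So (\ref{eq:basic}) gives $E|x_i|^2\leq C\prod_{i'}E|x_{i'}|^2$ if $i\notin S$. If $i\in S$ the same holds with an extra factor $L$, since $|Z^i|^2\leq B^2L$. At the root, $\kappa_S$ is the same expression without the leading $Z^i$, so no such factor appears. Hence $E\kappa_S^2\leq CL^{|S|-1}$, and (\ref{eq:var}) follows because $N\leq L$.

If each $\chi_i$ is the indicator that $O^i$ equals the label of vertex $i$ in $T$, then $E\kappa=M_T$. The entry $\ip{v_T}{v_{T'}}$ of $\Gamma$ arises in the same way from the tree that joins the roots of $T$ and $T'$, which has at most $k+1$ vertices. Put $\varepsilon=L^k/N^{k+1}\to0$. By (\ref{eq:var}) we obtain estimates $\widehat M$ and $\widehat\Gamma$ with errors $O_P(\varepsilon^{1/2})$, uniformly in $P$.

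Multiplying $\chi_i$ at the root by $Z^i_l$ gives an unbiased estimate of the $l$th entry of $v_T$. For $T\in\mathcal S$ its variance is at most $CL^{-1}(L/N)^{(k+1)/2}=C(\varepsilon/L)^{1/2}$. Compute this estimate on each of three disjoint thirds of the sample, and take the median. By Chebyshev's inequality, the median is in error by more than $u$ with probability at most $C\varepsilon/(Lu^4)$. Let $\hat b$ be the largest absolute median, with $\hat b=0$ for $k=0$. A union bound gives $\hat b-b=O_P(\varepsilon^{1/4})$, uniformly in $P$.

We now set
\[
R_k=\big\{\pi:\ \rho(\pi;\widehat M,\widehat\Gamma)\leq C_1\hat b^{1/3}+\varepsilon^{1/13}\big\}.
\]
On bounded sets $\rho$ is H\"older continuous of exponent $1/2$ in $(M,\Gamma)$, uniformly in $\pi$, because the matrix square root is. So estimation changes the two sides of (\ref{eq:valid}) by $O_P(\varepsilon^{1/12})$, uniformly in $P$. Thus the coverage of $R_k$ tends to one uniformly over all compatible pairs.\hfill$\Box$

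\subsection*{(3) Proof that $R_k$ converges to $\Theta_k$}

Now let $P$ be given by (\ref{eq:poly}). In the notation of (\ref{eq:tree}), define
\[
\mu_T=E\Big[G\,q_o(G)\prod_r\ip{\mu_{T_r}}{G}\Big].
\]
By induction on $d$, the $\mu_T$ for trees with at most $d$ vertices span $V_d$.

We claim that $|v_T-A\mu_T|\to0$ in probability. Suppose this holds for $T_1,\ldots,T_j$. By (\ref{eq:basic}), replacing each $v_{T_r}$ by $A\mu_{T_r}$ in (\ref{eq:tree}) changes $M_T$ and $v_T$ by $o_P(1)$. Lemma \ref{lem:normal}(b) then proves the claim for $T$, and also gives $M_T\to E[q_o(G)\prod_r\ip{\mu_{T_r}}{G}]$. Since $A^\top A\to I_m$ and the largest absolute entry of $A$ tends to zero, we have $\Gamma_{TT'}\to\ip{\mu_T}{\mu_{T'}}$ and $b\to0$.

Hence the threshold in $R_k$ tends to zero, and $\rho(\pi;\widehat M,\widehat\Gamma)$ converges in probability, uniformly in $\pi$, to the continuous function
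\[
\rho_\infty(\pi)=\max_{|c|\leq1}E\big[\ip{f^c(W^*)}{q(G)}-\sigma_\pi(f^c(W^*))\big],\qquad W^*=(\ip{\mu_T}{G})_{T\in\mathcal S}.
\]
As $c$ ranges over $\R^{\mathcal T}$, the function $f^c(W^*)$ ranges over exactly the members of $\cP_k^4$ that involve only light coordinates. By Lemma \ref{lem:match}, $\rho_\infty$ vanishes exactly on $\Theta_k$. So $R_k$ lies inside any given neighbourhood of $\Theta_k$ with probability tending to one. Conversely, by steps (1) and (2), $R_k$ contains any given finite subset of $\Theta_k$ with probability tending to one. As $\Theta_k$ is compact, this proves (b).\hfill$\Box$

\section{Bounds on $P(Y(x_i))$ and the ACE}

We first make the range $L^{1/2}\ll N\ll L^{2/3}$ explicit. Here $\widehat M$ and $\widehat\Gamma$ can be computed from the $L$ separate tables of $(Z_l,X,Y)$. Let
\[
p_o=Eq_o(G),\qquad\mu_o=E[Gq_o(G)],\qquad\mu_Y=\mu_{01}+\mu_{11},
\]
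and write $P(Y\!=\!y)=p_{0y}+p_{1y}$. The ratio $|\mu_o|^2/\{p_o(1-p_o)\}$ is the heritability of the cell $o$: the limiting share of the variance of its indicator explained by linear regression on $Z$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The ratio $\lambda=\varphi/\Phi$ decreases from $\infty$ to $0$. Define
\begin{equation}\label{eq:J}
J(s,u)=(s+u)\,\varphi\Big(\Phi^{-1}\Big(\frac{s}{s+u}\Big)\Big),\qquad
\theta_o=\frac{p_o}{\Phi\big(\lambda^{-1}(|\mu_o|/p_o)\big)},
\end{equation}
with $J=0$ if $su=0$, and $\theta_o=p_o$ if $\mu_o=0$. The function $J$ is symmetric. For $s,u>0$ it equals $s\lambda(\Phi^{-1}(s/(s+u)))$, so it is strictly increasing in each argument. Also $J(p_o,\theta_o-p_o)=|\mu_o|$.

\begin{theorem}\label{thm:two}
A distribution $\pi$ lies in $\Theta_1$ if and only if there are numbers $s(y,\tilde y)\in[0,\pi(y,\tilde y)]$ and vectors $\omega(y,\tilde y)\in\R^m$ such that
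\begin{equation}\label{eq:program}
p=p(s),\quad\mu_{1\tilde y}=\sum_y\omega(y,\tilde y),\quad\mu_{0y}=-\sum_{\tilde y}\omega(y,\tilde y),\quad|\omega|\leq J(s,\pi-s),
\end{equation}
the last holding for each of the four types. On $\Theta_1$ we have $P(Y(x_i)\!=\!y)\geq\theta_{iy}$, and so
\begin{equation}\label{eq:ace}
\theta_{11}+\theta_{00}-1\;\leq\;ACE(X\!\rightarrow\! Y)\;\leq\;1-\theta_{01}-\theta_{10}.
\end{equation}
The lower bound is sharp whenever $\theta_{11}\leq P(Y\!=\!1)$, $\theta_{00}\leq P(Y\!=\!0)$ and
\begin{equation}\label{eq:cond}
|\mu_Y|\leq J\big(P(Y\!=\!1)-\theta_{11},\,P(Y\!=\!0)-\theta_{00}\big).
\end{equation}
The upper bound is sharp under the same conditions with $\theta_{01},\theta_{10}$ in place of $\theta_{11},\theta_{00}$. In general, $P(Y(x_0))$ and $P(Y(x_1))$ are not variation independent on $\Theta_1$.
\end{theorem}

\noindent{\it Proof:} (Theorem \ref{thm:two})\par
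We start from a form of the Neyman--Pearson lemma:\footnote{It describes the lift zonoid of the normal law; see \citet{koshevoy}.} as $f$ ranges over functions from $\R^m$ to $[0,s+u]$ with $Ef(G)=s$, the vector $E[Gf(G)]$ ranges over the centred ball of radius $J(s,u)$. This is trivial if $su=0$. Otherwise take a unit vector $e$, put $\zeta=\Phi^{-1}(s/(s+u))$, and let $f^*=(s+u)1\{\ip{e}{g}>-\zeta\}$. Then $Ef^*=s$ and $E[Gf^*]=J(s,u)e$. Since $(\ip{e}{g}+\zeta)(f^*-f)\geq0$, we get $\ip{e}{E[Gf]}\leq J(s,u)$. Mixtures of $f^*$ with the constant $s$ fill the ball.

By Lemma \ref{lem:match} and (\ref{eq:support}), $\pi\in\Theta_1$ if and only if some link $q'(g)=p(s(g))$, with $0\leq s(g)\leq\pi$, has the same $p_o$ and $\mu_o$ as $q$. Applying the previous paragraph to the four components of $s(g)$ gives (\ref{eq:program}). By (\ref{eq:rr}), $q'_{iy}\leq P(Y(x_i)\!=\!y)$. Applying the same paragraph to $q'_{iy}$ gives
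\[
|\mu_{iy}|\leq J\big(p_{iy},\,P(Y(x_i)\!=\!y)-p_{iy}\big),
\]
which says that $P(Y(x_i)\!=\!y)\geq\theta_{iy}$.

Under the stated conditions the following is a solution of (\ref{eq:program}), as one checks using $\sum_o\mu_o=0$:
\[
\begin{array}{c|ccc}
(y,\tilde y)&s&\pi-s&\omega\\ \hline
(0,0)&\theta_{00}-p_{00}&p_{00}&-\mu_{00}\\
(0,1)&0&0&0\\
(1,0)&P(Y\!=\!0)-\theta_{00}&P(Y\!=\!1)-\theta_{11}&-\mu_Y\\
(1,1)&p_{11}&\theta_{11}-p_{11}&\mu_{11}
\end{array}
\]
Its ACE is $\theta_{11}+\theta_{00}-1$. Exchanging the two treatments gives the claim for the upper bound.

For the last statement take $m=1$ and $Y=X$, with $P(X\!=\!1\mid g)=\Phi(ag)$ for some $a>0$. Put $h=a/\sqrt{1+a^2}$. Then $p_{11}=p_{00}=1/2$ and $\mu_{11}=-\mu_{00}=h\varphi(0)$. So $\theta_{11}=\theta_{00}=\theta$, where $J(\frac12,\theta-\frac12)=h\varphi(0)$ and $\frac12<\theta<1$. Since $p_{01}=p_{10}=0$, any solution of (\ref{eq:program}) has $\pi(1,0)=0$, and has $\omega=0$ except on type $(0,1)$. As $J(s,u)\leq(s+u)\varphi(0)$, it follows that $ACE=\pi(0,1)\geq h$.

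Giving mass $\theta$ to type $(0,1)$, and the rest to $(0,0)$, attains $P(Y(x_1)\!=\!1)=\theta$. Giving the rest to $(1,1)$ instead attains $P(Y(x_0)\!=\!1)=1-\theta$. Both values together would give $ACE=2\theta-1$. This is less than $h$, because
\[
(2\theta-1)\varphi(0)=J(\theta-\tfrac12,\theta-\tfrac12)<J(\tfrac12,\theta-\tfrac12)=h\varphi(0).
\]
So the two values cannot be attained together.\hfill$\Box$

\bigskip

If $P(Y\!=\!1\mid g)$ is constant, as it is when treatment affects no one, then $\mu_Y=0$ and $q_{xy}\leq P(Y\!=\!y)$. Hence $\theta_{xy}\leq P(Y\!=\!y)$, and both bounds in (\ref{eq:ace}) are sharp. Table \ref{tab:one} gives an example.

When $P(X,Y\mid Z)$ is known, the two marginals are always variation independent, as \citet{dawid} showed for $K=2$ and \citet{rr24} for all $K$. Theorem \ref{thm:two} shows that the bounds which can be learned need not share this property. See \citet{qi} for recent work on when sharp bounds fail to compose.

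\begin{table}[t]
\centering
\begin{tabular}{l|cc}
Sample size & $h^2=0.25$ & $h^2=0.5$\\ \hline
$1\ll N\ll L^{1/2}$ & $[-0.50,\,0.50]$ & $[-0.50,\,0.50]$\\
$L^{1/2}\ll N\ll L^{2/3}$ & $[-0.35,\,0.35]$ & $[-0.24,\,0.24]$\\
$N=L^{1-o(1)}$ & $\{0\}$ & $\{0\}$
\end{tabular}
\caption{Limits of the best honest intervals for the ACE when $P(X\!=\!1\mid g)=\Phi(ag)$ and $Y$ is an independent fair coin. Here $h^2=a^2/(1+a^2)$ is the heritability of $X$ on the liability scale. The last row follows from Theorem \ref{thm:three}.\label{tab:one}}
\end{table}

\subsection{Bounds on the ACE when $N$ is close to $L$}

Let $V_\infty=\bigcup_dV_d$ and $\Theta_\infty=\bigcap_k\Theta_k$. Let $\bar q(G)$ be the expectation of $q(G)$ given the projection of $G$ on $V_\infty$. In the typical case $V_\infty=\R^m$ and $\bar q=q$.

\begin{theorem}\label{thm:three}
$\Theta_\infty$ is the set of $\pi$ for which $\bar q(G)$ obeys {\rm(\ref{eq:rr})} almost surely. Furthermore:
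\begin{itemize}
\item[\rm(a)] If $\log N/\log L\to1$, there is an honest region, not depending on $q$, that lies inside any given neighbourhood of $\Theta_\infty$ with $Q_q$-probability tending to one. If in addition $\bar q_{10}(G)+\bar q_{11}(G)$ has essential infimum $0$ and essential supremum $1$, the resulting interval for the ACE shrinks to a point.
\item[\rm(b)] Suppose that $N\leq L^{1-c}$ for some $c>0$, and that with positive probability $q(G)$ is interior to $\cC(\pi^\circ)$, within the hyperplane $\sum_op_o=1$. Then no interval for the ACE that is honest at a level $\alpha<1/2$ has length tending to zero in $Q_q$-probability.
\end{itemize}
\end{theorem}

\noindent{\it Proof:} (Theorem \ref{thm:three})\par
The union of the $\cP_k$ consists of all polynomials on $V_\infty$, which are dense in $L^2$. So $\pi\in\Theta_\infty$ if and only if (\ref{eq:theta}) holds for all square-integrable $f$ on $V_\infty$. Taking $f$ to be a rational vector $\gamma$ times the indicator of an event shows that $\ip{\gamma}{\bar q}\leq\sigma_\pi(\gamma)$ almost surely. Hence $\bar q\in\cC(\pi)$ almost surely. The converse follows from (\ref{eq:support}).

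For (a), compute each $R_k$ from the first $\lfloor L^{(2k+1)/(2k+3)}\rfloor$ units. Intersect these regions over $k\leq k_L$, where $k_L\to\infty$ so slowly that enough units are available and the sum of the worst-case non-coverage probabilities tends to zero. The intersection is honest. It is eventually contained in each $R_k$, and the compact sets $\Theta_k$ decrease to $\Theta_\infty$. For $\pi\in\Theta_\infty$ we have $\bar q_{i1}\leq P(Y(x_i)\!=\!1)\leq1-\bar q_{i0}$ almost surely. Under the additional condition, this determines both marginals.

For (b), choose $k$ with $(k+1)/(k+2)>1-c$. Adding one polynomial to all four $f_o$ changes the two sides of (\ref{eq:theta}) equally. So it suffices to consider the compact set of $f\in\cP_k^4$ with $\sum_of_o=0$ and $E|f(G)|^2=1$. Each such $f$ is non-zero almost everywhere, so $\ip{f}{q}\leq\sigma_{\pi^\circ}(f)$ holds strictly with positive probability. By compactness and continuity, $\Theta_k$ contains all $\pi$ close to $\pi^\circ$, and hence two points with different ACEs. By Theorem \ref{thm:one}(a), an honest interval contains both values with probability at least $1-2\alpha-o(1)$.\hfill$\Box$

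\bigskip

Both parts apply to the example in Table \ref{tab:one}, with $\pi^\circ$ uniform. There the ACE can be estimated honestly and consistently if $N=L/\log L$, but not if $N=L^{0.99}$. In neither case can the score be estimated. Indeed the sample depends on $A$ only through its projection on the span of $Z^1,\ldots,Z^N$, so the best predictor of $A^\top Z$ for a new unit has variance at most $N/L$.

\subsection{Relation to earlier work}

The set $\Theta_0$ gives the no-instrument bounds of \citet{robins} and \citet{manski}. The set $\Theta_\infty$ gives the bounds of \citet{balke} and \citet{rr14} with the unknown scores in $V_\infty$ as the instrument. \citet{song} extend the latter characterization to categorical variables, with confidence intervals based on the observed table in each arm. Support functions such as (\ref{eq:support}) are standard in partial identification \citep{beresteanu}, and \citet{mogstad} derive bounds from finitely many moments under monotonicity.

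For genetic instruments, \citet{trane} examine bounds based on individual variants, and \citet{schweisthal} apply bounds to a learned discretization of $Z$. Neither determines what a sample can and cannot establish. The threshold $L^{1/2}$ is known for linear IV models with many weak instruments \citep{chao,mikusheva}. \citet{vanderlaan} study nonparametric IV regression with many weak instruments, rather than bounds.

The estimate $\widehat\Gamma$ for $k=1$ is of the type used by \citet{haseman} and \citet{dicker}. Higher-order averages of products of inner products were used by \citet{kong} to estimate explained variance with $N=o(L)$; exponents of the form $k/(k+1)$ arise there from an unknown covariance of $Z$. \citet{chen} use related moments for generalized linear models with a known link.

Our results are asymptotic, and the constants in $R_k$ have not been tuned. They assume independent components with a known law, and do not cover sample sizes exactly at a threshold. Validity holds for every compatible law, but optimality is proved only under (\ref{eq:poly}).

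\appendix

\section{Derivation of the prediction bounds in Lemma \ref{lem:predict}\label{app:one}}

The argument removes a few units from the sample and then treats them as new units, as in the cavity method for spin glasses \citep{talagrand}. Put $\eta=L^{-1/2}$. Call an event {\it negligible} if its probability is $O(L^{-p})$ for every $p$. By H\"older's inequality, we may discard such events when bounding the $L^2$ norm of a variable whose $L^4$ norm grows at most polynomially in $L$.

Let $\mathbf Z$ be the $n\times L$ matrix of instruments in $\cD$, and let $\Pi$ be the projection on its row space. Given $\mathbf Z$, the cells in $\cD$ depend on $A$ only through $\Pi A$, which is independent of $(I-\Pi)A$. So given $\cD$, $Z^1,\ldots,Z^r$ and $\Pi A$, the vector $\mathbf G$ is $N(\nu,\Sigma)$, where
\[
\nu^i=A^\top\Pi Z^i,\qquad\Sigma^{ii'}=L^{-1}\ip{Z^i}{(I-\Pi)Z^{i'}}\,I_m .
\]
Applying (\ref{eq:basic}) to an orthonormal basis of the row space gives $\big\||\Pi Z^i|^2\big\|_p\leq C_pN$. Hoeffding's inequality gives
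\begin{equation}\label{eq:gram}
\big\|L^{-1}\ip{Z^i}{Z^{i'}}-1\{i=i'\}\big\|_p\leq C_p\eta .
\end{equation}
Given all the instruments, $\nu^i$ is $N(0,L^{-1}|\Pi Z^i|^2I_m)$. Hence, for every $p$,
\begin{equation}\label{eq:small}
\big\|\,|\nu|+|\Sigma-I|^{1/2}\big\|_p\leq C_p\delta .
\end{equation}
Since $\delta$ is bounded by a negative power of $L$, the event $\Omega=\{|\nu|+|\Sigma-I|\leq\epsilon_0\}$ has negligible complement for any fixed $\epsilon_0>0$.

\subsection{Proof of part (a)}

By Bayes' rule, on $\{\mathbf O=\mathbf o\}$,
\[
E'[F\mid\mathbf O]=\frac{E'[F(\mathbf G,\mathbf o)\prod_i\tilde q_{o_i}(G^i)]}{E'[\prod_i\tilde q_{o_i}(G^i)]}.
\]
It suffices to bound the denominator below outside a negligible event. Let $p_{\mathbf o}=\prod_iEq_{o_i}(G)$. If $p_{\mathbf o}=0$ then $\{\mathbf O=\mathbf o\}\cap\Omega$ has probability zero, provided $\epsilon_0<1$. If $p_{\mathbf o}>0$, choose $\epsilon_0$ so that, on $\Omega$, the law $N(\nu,\Sigma)$ is within $p_{\mathbf o}/2$ of $N(0,I)$ in total variation. The denominator is then at least $(p_{\mathbf o}/2)E'1_\Omega$. By Markov's inequality, $E'1_\Omega\geq1/2$ outside a negligible event.\hfill$\Box$

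\subsection{Proof of part (b)}

We use the Wick product $\wick{\xi_1\cdots\xi_j}$ of centred, jointly normal variables. It is the sum, over all partial matchings of $\{1,\ldots,j\}$, of the product of the unmatched variables and of minus the covariances of the matched pairs. We need the following facts \citep[Chapters 3 and 4]{janson}. The Wick product is multilinear. If its arguments are taken from a family of independent standard normals, it is the corresponding Hermite product. Its conditional expectation, given a jointly normal family, is the Wick product of the conditional expectations.

For a list $\mathbf a=(a_1,\ldots,a_j)$ of coordinates, with $j\geq1$, let $\mathbf A_{\mathbf a}$ be the array with entries $\wick{A_{l_1a_1}\cdots A_{l_ja_j}}$, indexed by $l_1,\ldots,l_j\leq L$. Let $\mathbf T_{\mathbf a}$ be $E[\mathbf A_{\mathbf a}\mid\cD]$, with every entry that has a repeated index $l$ set to zero. Wick and ordinary products agree on the other entries, so $|\mathbf T_{\mathbf a}|$ has bounded moments of all orders.

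We prove (b) by induction on $w$, for all $r$ and $n$ at once. The case $w=0$ follows from Jensen's inequality. Let $w\geq1$, and assume (b) for all smaller values. We first show that
\begin{equation}\label{eq:T}
\big\|\,|\mathbf T_{\mathbf a}|\,\big\|_2\leq C(\delta^w+\eta)\qquad\text{whenever }d_{a_1}+\cdots+d_{a_j}\geq w,
\end{equation}
and then deduce (b) for $w$.

\medskip
\noindent{\it From smaller orders to {\rm(\ref{eq:T})}.} We may assume $n\geq1$. Given $\cD$ and $\Pi A$, the expectation of $\mathbf A_{\mathbf a}$ is the same array formed from $\Pi A$. So $E[\mathbf A_{\mathbf a}\mid\cD]$ lies in the $j$th tensor power of the row space of $\mathbf Z$.

The $L$ columns of $\mathbf Z$ are independent, isotropic and uniformly sub-Gaussian. By Theorem 5.39 of \citet{vershynin}, the least of its $n$ singular values is at least $\sqrt L-C\sqrt n-u$ with probability at least $1-2e^{-u^2/C}$. It therefore exceeds $\sqrt L/2$ outside a negligible event. Applying $\mathbf Z$ to each index of the array, we get, outside this event,
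\begin{equation}\label{eq:restrict}
|\mathbf T_{\mathbf a}|^2\leq\big|E[\mathbf A_{\mathbf a}\mid\cD]\big|^2\leq\Big(\frac4L\Big)^j\sum_{i_1,\ldots,i_j}\Big(E\big[\wick{G^{i_1}_{a_1}\cdots G^{i_j}_{a_j}}\mid\cD\big]\Big)^2 .
\end{equation}
Here $i_1,\ldots,i_j$ range over the units of $\cD$, and the Wick products are taken given $\mathbf Z$.

Each term of the sum has bounded expectation. At most $j^2n^{j-1}$ terms have a repeated unit, so together they contribute $O(1/L)$ to the expectation of the right side. If the units are distinct, then by (\ref{eq:gram}) the Wick product differs from the ordinary product by $O(\eta)$ in $L^2$. Apply part (a) to the ordinary product, with these $j$ units as the new units and the other $n-j$ as the sample. The functions that appear are
\[
(g^1,\ldots,g^j)\mapsto\prod_{i=1}^jg^i_{a_i}\,\tilde q_{o_i}(g^i).
\]
By (\ref{eq:star}) they have order at least $\sum_i(d_{a_i}-1)\geq(w-j)_+$, and $(w-j)_+<w$. By the induction hypothesis, each of these at most $(2N)^j$ terms has expectation at most $C(\delta^{(w-j)_+}+\eta)^2$. So (\ref{eq:restrict}) gives
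\[
\big\|\,|\mathbf T_{\mathbf a}|\,\big\|_2\leq C\delta^j(\delta^{(w-j)_+}+\eta)+C\eta,
\]
which implies (\ref{eq:T}).

\medskip
\noindent{\it From {\rm(\ref{eq:T})} to order $w$.} Write $H=H_1+H_2$, where $H_1$ is the part of the Hermite expansion of $H$ of ordinary degree less than $w$. Both functions are tame.

Let $\bar H(\nu,\Sigma)$ be the integral of $H_2$ under $N(\nu,\Sigma)$. It is smooth near $(0,I)$, with derivatives bounded in terms of the polynomial that bounds $H$. By the heat equation, a derivative in $\Sigma$ is a multiple of a second derivative in $\nu$. Hence a derivative at $(0,I)$ of order $\beta_1$ in $\nu$ and $\beta_2$ in $\Sigma$ is a multiple of a Hermite coefficient of $H_2$ of degree $\beta_1+2\beta_2$. It vanishes if $\beta_1+2\beta_2<w$. By Taylor's theorem, $|\bar H|\leq C(|\nu|+|\Sigma-I|^{1/2})^w$ on $\Omega$. So $\|E'H_2(\mathbf G)\|_2\leq C(\delta^w+\eta)$, by (\ref{eq:small}) and Jensen's inequality.

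The function $H_1$ is a combination, with bounded coefficients, of finitely many Hermite products. Each has weight at least $w$, because $H$ has order at least $w$. Consider one of them, and list its variables with multiplicity as $G^{i_1}_{a_1},\ldots,G^{i_j}_{a_j}$, where now $i_1,\ldots,i_j\leq r$. By (\ref{eq:gram}), it differs by $O(\eta)$ in $L^2$ from the Wick product of these variables given $Z^1,\ldots,Z^r$, which is
\[
\sum_{l_1,\ldots,l_j}\wick{A_{l_1a_1}\cdots A_{l_ja_j}}\;Z^{i_1}_{l_1}\cdots Z^{i_j}_{l_j}.
\]
There are $O(L^{j-1})$ terms with a repeated index $l$. Given the instruments, each has second moment $O(L^{-j})$ and is orthogonal to all but at most $j!$ terms. Their sum is therefore $O(\eta)$ in $L^2$.

Applying $E'$ to the remaining terms gives $\sum\mathbf T_{\mathbf a}(l_1,\ldots,l_j)Z^{i_1}_{l_1}\cdots Z^{i_j}_{l_j}$. Distinct multilinear monomials in the $Z^i_l$ are orthonormal and independent of $\cD$, and each occurs at most $j!$ times. So this sum has second moment at most $j!\,E|\mathbf T_{\mathbf a}|^2$. By (\ref{eq:T}), $\|E'H_1(\mathbf G)\|_2\leq C(\delta^w+\eta)$, and the induction is complete.\hfill$\Box$

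\section{Derivation of the normal approximations in Lemma \ref{lem:normal}\label{app:two}}

For (a) we use Lindeberg's method. The case $b=0$ is trivial, and we may assume $b\leq C_0$. For $0<u\leq1$ let $F_u(w)=EF(w+u\xi)$, with $\xi$ standard normal. Then $|F_u-F|\leq Cu(1+|w|)^k$, and the third derivatives of $F_u$ are bounded by $Cu^{-2}(1+|w|)^k$. Replace $Z_1,\ldots,Z_L$ one at a time by standard normals. The first two moments agree, and all the intermediate sums have bounded moments. So $EF_u$ changes in total by at most
\[
Cu^{-2}\sum_l\max_j|v_{jl}|^3\leq Cu^{-2}b .
\]
Taking $u=\min\{1,b^{1/3}\}$ gives the result.

For (b), first let $H$ be smooth with compact support. Let $A_l$ be the $l$th row of $A$. In probability, $A^\top A\to I_m$ and $\sum_l|A_l|^4\to0$. The Lindeberg--Feller theorem gives $E_ZH(A^\top Z)\to EH(G)$ and
\[
E_Z\nabla H(A^\top Z)\to E\nabla H(G)=E[GH(G)].
\]
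A Taylor expansion in $Z_l$ gives $E_Z[Z_lH(A^\top Z)]=\ip{A_l}{E_Z\nabla H(A^\top Z)}+O(|A_l|^2)$. The squared remainders sum to $O(\sum_l|A_l|^4)$, which proves the second limit.

For a general tame $H$, choose a smooth, compactly supported $\tilde H$ such that $\|(H-\tilde H)(G)\|_2$ is as small as desired. Given $Z$, the law of $A^\top Z$ is $N(0,L^{-1}|Z|^2I_m)$, where $L^{-1}|Z|^2$ is bounded and tends to one in probability. So the law of $A^\top Z$ tends to that of $G$ in total variation, with bounded moments of all orders. Hence $E[(H-\tilde H)^2(A^\top Z)]\to E[(H-\tilde H)^2(G)]$. By Bessel's inequality, both limits pass from $\tilde H$ to $H$.\hfill$\Box$

\end{document}
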